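# Undiversifiable Risk Makes Short Sales Tractable in Ellipsoidal Log-Robust Portfolio Management

Claude

*Autonomous unpublished manuscript*

## Abstract

The Log-robust approach places uncertainty on the continuously compounded rates of return. With short sales and correlated assets its worst-case problem is not convex, and Kawas and Thiele treat it with heuristics. This paper solves the one-period problem when the uncertainty set is an ellipsoid and risk cannot be diversified away. The covariance matrix needs no low-rank or sparse structure. The difficulty is measured by a ratio $\kappa$, which grows with the short-sale limit $p$ and the largest volatility, and is inversely proportional to the volatility of a leverage-constrained minimum-variance portfolio.

If $\kappa\le1$, an optimal allocation is obtained by rescaling the long and short sides of a mean–standard deviation portfolio. For every fixed $p>0$ and every fixed bound on $\kappa$, a deterministic algorithm solves the problem to $b$ bits in time polynomial in $b$ and the input size. The degree in $b$ is $O(1+\kappa)$. The optimal value cannot be computed in polynomial time of degree $o(\kappa)$, unless $D$-cliques in $N$-vertex graphs can be detected in time $f(D)N^{o(D)}$. With the original polyhedral uncertainty set, computing the optimal value is NP-hard however small $\kappa$ is.

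## 1 Introduction

A manager often sells one stock short because it moves with another stock that she owns. Correlation is therefore central to a long–short portfolio. It is also the part of Log-robust portfolio management that has resisted exact analysis. Wealth is a signed sum of exponentials of the uncertainty drivers. The long positions contribute convex terms, the short positions contribute concave terms, and correlation makes every term depend on every driver.

**Literature Review.** Kawas and Thiele introduced the Log-robust model in [8], using the polyhedral budget of uncertainty of Bertsimas and Sim [2]. In [9] they add short sales. They propose a reformulation for independent assets and three heuristics for correlated assets. The heuristic they recommend deletes every correlation that involves a short position. Their later work on parameter ambiguity [10] excludes short sales.

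Sums of exponentials also arise in robust geometric programming. Hsiung, Kim and Boyd [7] and Saab, Burnell and Hoburg [18] give conservative approximations, and Chassein and Goerigk [3] prove hardness for polyhedral uncertainty. The relative entropy certificates of Murray, Chandrasekaran and Wierman [12] are exact for sums with at most one negative term. We know of no published polynomial-time exact method for arbitrarily many correlated short positions.

Our methods have several precedents. Polyak [14] showed that the curvature of a small ball can compensate for the non-convexity of a smooth map. Applied to the vector of returns, his theorem needs a lower bound on the smallest eigenvalue of the covariance matrix. We use the same curvature idea, but need only a lower bound on the variance of fully invested portfolios. Vavasis [19] searches a grid in the few concave directions of a quadratic program, in time polynomial in the inverse accuracy. Lee, Li, Musco, Phillips and Tai [11] combine polynomial approximation with Renegar's algorithm [15] to maximize sums of Gaussians in low dimension. Our lower bounds use the link between optimization and the consistency of pairwise marginals; see Pitowsky [13] and Roughgarden and Kearns [17].

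The goal of this paper is to keep all correlations and still solve the problem. We retain the objective and the short-sale constraint of [9], and replace the polyhedron by an ellipsoid, as in Ben-Tal and Nemirovski [1]. The main observation is that, when risk cannot be diversified away, unused uncertainty can always be spent on a market-wide decline. This lets us add a strongly convex term to the worst-case problem without changing the optimal wealth. The short-sale limit bounds the trace of the concave part, so only a bounded number of non-convex directions survive.

**Contributions.** Results (a) and (b) assume that the relevant minimum variance is positive. In particular, they exclude a riskless asset.

- (a) Under an explicit inequality, implied by $\kappa\le1$, we solve the ellipsoidal problem exactly by a one-dimensional root search over second-order cone programs. The inequality is asymptotically sharp for small volatilities.
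- (b) For fixed $p>0$ and any fixed bound on $\kappa$, we solve it to $b$ bits in polynomial time, for any number of stocks and drivers.
- (c) We show that the order of the degree in (b) is optimal for computing the optimal value, unless cliques can be detected in time $f(D)N^{o(D)}$. We also show that no positive bound on $\kappa$ removes NP-hardness from the polyhedral model.

**Outline.** Section 2 gives the reformulation for moderate short-selling. Section 3 gives the general algorithm and the lower bounds, and Section 4 concludes. The proofs are in the appendix.

## 2 The Case of Moderate Short-Selling

### 2.1 Problem Setup

Initial wealth is 1, and $\|\cdot\|$ is the Euclidean or operator norm. The notation is:

- $n$: the number of stocks,
- $T$: the time horizon,
- $Q$: the covariance matrix of the continuously compounded rates of return,
- $k_i>0$: the nominal gross return of stock $i$,
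- $x_i$: the amount invested in stock $i$, with $x_i^-=\max(-x_i,0)$,
- $p>0$: the limit on the total amount sold short.

In the *polyhedral model*, which is Problem (10) of [9], stock $i$ returns $k_i\exp(c\sqrt T\,(Q^{1/2}y)_i)$, where $|y_j|\le1$ and $\sum_j|y_j|\le\Gamma$.

In the *ellipsoidal model* with radius $\rho$, we take any $n\times d$ matrix $A$ with $AA^\top=\rho^2TQ$, and denote its rows by $a_i$. Define

$$R_i(y)=k_ie^{a_i\cdot y},\qquad W_x(y)=\sum_ix_iR_i(y),\qquad X_q=\Big\{x:\sum_ix_i=1,\ \sum_ix_i^-\le q\Big\}.$$

The manager's problem is

$$V=\max_{x\in X_p}\Phi(x),\qquad \Phi(x)=\min_{\|y\|\le1}W_x(y).\tag{1}$$

Two features of the market will matter:

$$s=\max_i\|a_i\|,\qquad m(q)=\min_{\chi\in X_q}\|A^\top\chi\|.$$

Up to the common factor $\rho\sqrt T$, these are the largest volatility of a stock and the smallest volatility of a portfolio with short-sale limit $q$. The latter is the gross-exposure problem studied by Fan, Zhang and Yu [5]. We set

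$$t=m(2pe^{2s}),\qquad \kappa=\frac{p\,s^2e^{2s}}{t},\tag{2}$$

with $\kappa=\infty$ if $t=0$. The enlarged limit $2pe^{2s}$ allows for the change in portfolio weights as prices move. Replacing $t$ by the corresponding quantity for the unconstrained minimum-variance portfolio gives an upper bound on $\kappa$.

### 2.2 The Robust Formulation

For $0\le q\le p$, consider the second-order cone program

$$f(q)=\max_{\chi\in X_q}\ \sum_i\chi_i\ln k_i-\|A^\top\chi\|.\tag{3}$$

Assume $m(p)>0$, let $\chi^q$ be an optimal solution, and put

$$y^q=-\frac{A^\top\chi^q}{\|A^\top\chi^q\|},\qquad \alpha_q=\max_i\ln R_i(y^q),\qquad \beta_q=\min_i\ln R_i(y^q).$$

Write $E(s)=e^{2s}-1-2s$.

**Theorem 2.1 (Robust Formulation).** *Assume $m(p)>0$.*

*(i) The scenario $y^q$ does not depend on the choice of $\chi^q$ and is continuous in $q$. The equation*

$$q(1+p)e^{\alpha_q}=p(1+q)e^{\beta_q}\tag{4}$$

*has a root in $(0,p]$.*

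*(ii) For any such root, define*

$$x_i=\begin{cases}\dfrac{1+p}{1+q}\,\chi_i^q,&\chi_i^q\ge0,\\[2mm] \dfrac pq\,\chi_i^q,&\chi_i^q<0,\end{cases}\qquad w=e^{f(q)}\Big(\frac{1+p}{1+q}\Big)^{1+q}\Big(\frac qp\Big)^q.\tag{5}$$

*Then $x\in X_p$ and*

$$w\Big(1-\max\big\{0,\ qE(s)-2\|A^\top\chi^q\|\big\}\Big)\le\Phi(x)\le V\le w.\tag{6}$$

*(iii) In particular, $x$ is optimal and $V=w$ whenever*

$$pE(s)\le2m(p).\tag{7}$$

*Condition (7) holds if $\kappa\le1$.*

A root of (4) can be located by bisection. Even when (7) fails, the bounds (6) may certify that the resulting portfolio is optimal.

**Corollary 2.2 (Optimal Allocation).** *Assume $m(p)>0$ and (7), and let $q$ solve (4). Then $y^q$ is a worst-case scenario for every optimal portfolio. Such a portfolio buys only stocks with $\ln R_i(y^q)=\alpha_q$ and short-sells only stocks with $\ln R_i(y^q)=\beta_q$. If $\alpha_q>\beta_q$, it uses the entire short-sale limit.*

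Thus the ranking by nominal return used in [9] is replaced by a ranking by return in one stress scenario.

### 2.3 Range of Validity

As an illustration, take a six-month horizon, $\rho=2$, $p=0.3$, and annual stock volatilities of at most 35%. Then (7) holds if every feasible portfolio has annual volatility at least 7.5%, whatever the number of stocks.

For fixed $p$ and $s\to0$, condition (7) reads $m(p)\ge(1+o(1))ps^2$. The leading constant cannot be lowered.

**Proposition 2.3 (Sharpness).** *Let $0<\tau<s$ and $\tau<p(s^2-\tau^2)$. There is a three-stock market with $\max_i\|a_i\|=s$ and $m(q)=\tau$ for all $q$, in which portfolio (5) is not optimal.*

## 3 The General Case

### 3.1 Reduction to Few Variables

Assume $t>0$. Rescale the nominal returns so that $\max_ik_i=1$, and put $v=e^{-s}/2$. Holding a stock with $k_i=1$ shows that $V\ge2v$. Choose a rational $\lambda\in[tv/4,\,tv/2]$, and define

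$$\widetilde W_x(y)=W_x(y)+\frac\lambda2(\|y\|^2-1),\qquad \widetilde\Phi(x)=\min_{\|y\|\le1}\widetilde W_x(y).$$

**Lemma 3.1 (Exact Penalty).** *Let $x\in X_p$.*

*(i) If $\|y\|\le1$ and $W_x(y)\ge v$, then $\|\nabla W_x(y)\|\ge tv$.*

*(ii) We have $\widetilde\Phi(x)\le\Phi(x)\le\max\{\widetilde\Phi(x),v\}$. Hence $\max_{X_p}\widetilde\Phi=V$.*

*(iii) The matrix $M=e^s\sum_ix_i^-k_ia_ia_i^\top$ satisfies $\operatorname{tr}M\le8\kappa\lambda$, and $\nabla^2W_x\succeq-M$ on the unit ball.*

Choose an integer $D$ with $32\kappa\le D\le32\kappa+2$. By (iii), all eigenvalues of $M$ after the $D$ largest are at most $\lambda/4$. Truncating and rounding a spectral decomposition gives a rational $D\times d$ matrix $B$ with

$$\|\lambda B^\top B-M\|\le\lambda/2,\qquad \|B\|^2\le8\kappa+1.\tag{8}$$

This matrix depends on the portfolio $x$. For $u\in\mathbb R^D$, let

$$G(u)=\min_{\|y\|\le1}\Big\{\widetilde W_x(y)+\frac\lambda2\|By-u\|^2\Big\}.\tag{9}$$

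The objective has Hessian at least $(\lambda/2)I$ on the ball, so each value of $G$ is found by convex programming. Moreover, $\min_uG(u)=\widetilde\Phi(x)$.

A plain grid search over $u$ would take time exponential in the number of bits required. The next lemma removes that cost. Put

$$H=2+\kappa+1/p.$$

**Lemma 3.2 (Analyticity).** *There is an absolute constant $C\ge1$ with the following property. If $\widetilde\Phi(x)>v$, then $G$ has a minimizer $u^*$ with $\|u^*\|\le\|B\|$ such that $G$ extends holomorphically to $\{u\in\mathbb C^D:\|u-u^*\|<H^{-C}\}$. On that set, $|G(u)-G(u^*)|\le H^C$.*

### 3.2 The Algorithm

**Algorithm 3.3.** Run the ellipsoid method over $X_p$. At each feasible iterate $x$:

1. Compute $B$. Cover the ball of radius $\|B\|$ in $\mathbb R^D$ by $H^{O(D)}$ cubes of diameter at most $H^{-C}/2$.
2. On each cube, interpolate $G$ on a tensor Chebyshev grid and minimize the interpolating polynomial.
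3. Solve (9) at each of these minimizers. Keep the scenario $y$ with the smallest $\widetilde W_x(y)$.
4. Record $\widetilde W_x(y)$, and retain the half-space $\{x':W_{x'}(y)\ge W_x(y)\}$.

Return the iterate with the largest recorded value, together with that value.

**Theorem 3.4 (Polynomial-Time Solution).** *Let $A$, $k$ and $p>0$ be rational, of total encoding length $L$, and assume $t>0$. Given $b\ge1$, Algorithm 3.3 can be implemented deterministically in*

$$(b+2+\kappa+1/p)^{O(1+\kappa)}\,L^{O(1)}$$

*bit operations. It returns $x\in X_p$ and a number $\widehat V$ such that*

$$\Phi(x)\ge(1-2^{-b})V,\qquad |\widehat V-V|\le2^{-b}V.$$

*The implied constants are absolute.*

**Remarks.**

- The exponent of $L$ does not depend on $\kappa$. For fixed $p$ and inverse-polynomial relative error, the running time is a function of $\kappa$ times a fixed polynomial in $L$.
- The theorem is a complexity statement. We have not optimized its constants or tested the algorithm numerically.

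### 3.3 Lower Bounds

The results of this section concern computing the optimal value to $b$ bits, with $b$ given in unary. The reductions are polynomial-time Turing reductions.

**Theorem 3.5 (Dependence on $\kappa$).** *Fix rationals $p,s_0\in(0,1]$. Deciding whether an $N$-vertex graph has a $D$-clique reduces, in time $N^{O(1)}$, to computing $V$ in markets with positive definite covariance, $s\le s_0$ and $\kappa\le C'D$. Here $C'$ is an absolute constant. Consequently:*

*(i) Without a bound on $\kappa$, computing $V$ is NP-hard.*

*(ii) An algorithm running in time $g(K)(L+b)^{o(K)}$ on markets with $\kappa\le K$, for any function $g$, would detect $D$-cliques in time $f(D)N^{o(D)}$ for some function $f$.*

Since Clique is W[1]-complete [4], a degree independent of $\kappa$ would also give FPT $=$ W[1].

To compare the two uncertainty sets, we assign to a polyhedral instance the value of $\kappa$ for the enclosing ellipsoid, whose radius is $\rho=c\sqrt\Gamma$.

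**Theorem 3.6 (Polyhedral Uncertainty).** *Fix a rational $p\in(0,1]$ and any $\kappa_0>0$. Computing the optimal value of the polyhedral model is NP-hard, even when $\Gamma=n$, $Q$ is positive definite and $\kappa\le\kappa_0$.*

For $\kappa_0\le1$, Theorem 2.1 solves the ellipsoidal model of these same markets.

## 4 Conclusions

Under ellipsoidal uncertainty, the Log-robust problem with short sales can be solved without discarding correlations, provided that enough risk is undiversifiable. Below an asymptotically sharp threshold, a rescaled mean–standard deviation portfolio is optimal. Above it, the worst-case problem has only $O(\kappa)$ non-convex directions, and the manager's problem remains polynomial for fixed $p$ and bounded $\kappa$. Polyhedral sets are usually chosen to make robust models easier to solve. With correlated short sales, there are markets in which the polyhedral model is NP-hard and the ellipsoidal model is tractable.

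## A Proofs

Besides the ellipsoid method for convex programming [6], we use three published facts.

- **(F1)** The feasibility of $h$ polynomial inequalities of degree at most $r$ in $D$ real variables, with $\ell$-bit integer coefficients, is decidable in $\ell^{O(1)}(hr)^{O(D)}$ bit operations [15].
- **(F2)** Interpolation at $N+1$ Chebyshev nodes has supremum-norm operator norm at most $1+\frac2\pi\ln(N+1)\le N+1$ [16].
- **(F3)** Consider a convex body with known inner and outer balls. A weak membership oracle, given a point and $\delta>0$, correctly asserts either that the point is within $\delta$ of the body or that its $\delta$-ball is not contained in the body. With such an oracle, a linear function can be maximized to any prescribed accuracy in oracle-polynomial time [6, Section 4.3].

### A.1 Proof of Theorem 2.1

(i) The function $\sum_i\chi_i\ln R_i(y)$ is affine in each of $\chi\in X_q$ and $y$ in the unit ball. Its minimum over $y$ is the objective of (3). Its maximum over $\chi$ is

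$$(1+q)\max_i\ln R_i(y)-q\min_i\ln R_i(y).\tag{10}$$

By the minimax theorem, any solution of (3) and any minimizer of (10) form a saddle point. Since $A^\top\chi^q\ne0$, the only best response to $\chi^q$ is $y^q$. Thus $y^q$ is the unique minimizer of (10), and

$$f(q)=(1+q)\alpha_q-q\beta_q.$$

Uniqueness and compactness give continuity in $q$. At $q=0$ the left side of (4) is smaller than the right side. At $q=p$ it is at least as large. A root therefore exists in $(0,p]$.

(ii) Write $\chi,\alpha,\beta$ for the quantities at the root. If $\alpha>\beta$, the saddle point property forces $\chi$ to have long total $1+q$, held in stocks attaining $\alpha$, and short total $q$, held in stocks attaining $\beta$. If $\alpha=\beta$, then (4) gives $q=p$, and $x=\chi$. In both cases $x\in X_p$.

By (4), the numbers $(1+p)e^\alpha/(1+q)$ and $pe^\beta/q$ are equal. Dividing the $(1+q)$-th power of the first by the $q$-th power of the second shows that their common value is $w$. Hence

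$$x_iR_i(y^q)=w\chi_i\quad\text{for all }i,\qquad V\le\max_{x'\in X_p}W_{x'}(y^q)=(1+p)e^\alpha-pe^\beta=w.$$

Let $\|y\|\le1$, and put $\Delta=y-y^q$, $\delta=\|\Delta\|\le2$ and $g=A^\top\chi$. Then

$$g\cdot\Delta=\|g\|(1-y^q\cdot y)\ge\|g\|\delta^2/2.$$

Since $|a_i\cdot\Delta|\le s\delta$, the exponential series gives

$$0\le e^{a_i\cdot\Delta}-1-a_i\cdot\Delta\le e^{s\delta}-1-s\delta\le\delta^2E(s)/4.$$

Use the lower bound for the long positions and the upper bound for the short positions:

$$\frac{W_x(y)}w=\sum_i\chi_ie^{a_i\cdot\Delta}\ge1+\frac{\delta^2}4\big(2\|g\|-qE(s)\big).$$

This proves (6).

(iii) We have $q\le p$ and $\|g\|\ge m(p)$, so (7) closes the gap in (6). Finally, $E(s)\le2s^2e^{2s}$ and $t\le m(p)$, so $\kappa\le1$ implies (7). $\square$

### A.2 Proof of Corollary 2.2

An optimal $x'$ satisfies $w=\Phi(x')\le W_{x'}(y^q)\le w$. Thus $y^q$ is a worst case for $x'$, and $x'$ maximizes the linear function $\sum_ix_iR_i(y^q)$ over $X_p$. The claims are the conditions for attaining this maximum. $\square$

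### A.3 Proof of Proposition 2.3

Put $r=\sqrt{s^2-\tau^2}$. Take loadings $(\tau,0)$, $(\tau,r)$, $(\tau,-r)$ and nominal returns $1,e^{-\eta},e^{-\eta}$, with $\eta>0$. Then $m(q)=\tau$. The objective of (3) is

$$-\eta(\chi_2+\chi_3)-\sqrt{\tau^2+r^2(\chi_2-\chi_3)^2}.$$

Its unique maximizer has $\chi_2=\chi_3=-q/2$, so (5) gives $x=(1+p,-p/2,-p/2)$. As $\eta\to0$, the wealth of $x$ in the scenario $(-\sqrt{1-z^2},z)$ tends to

$$e^{-\tau\sqrt{1-z^2}}(1+p-p\cosh rz)=e^{-\tau}\Big(1+\tfrac12(\tau-pr^2)z^2+O(z^4)\Big).$$

This is below $e^{-\tau}$ for small $z\ne0$. Stock 1 alone guarantees $e^{-\tau}$, so $x$ is not optimal for small $\eta$. $\square$

### A.4 Proof of Lemma 3.1

Let $\xi$ be the unit vector pointing to the point of $A^\top X_{2pe^{2s}}$ nearest the origin. By convexity, $\xi\cdot A^\top\chi\ge t$ for all $\chi\in X_{2pe^{2s}}$.

Suppose $\|y\|\le1$ and $W_x(y)\ge v$. The weights $\chi_i=x_iR_i(y)/W_x(y)$ sum to 1, and their short total is at most $pe^s/v=2pe^{2s}$. Since $\nabla W_x(y)=W_x(y)A^\top\chi$, we obtain

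$$\xi\cdot\nabla W_x(y)\ge tv.\tag{11}$$

This proves (i).

The first inequality in (ii) is immediate. For the second, take any $y$ in the ball and put $\delta=(1-\|y\|^2)/2$. The segment from $y$ to $y-\delta\xi$ stays in the ball. Either $W_x<v$ somewhere on it, or (11) holds along all of it. In the latter case,

$$W_x(y-\delta\xi)\le W_x(y)-tv\delta\le\widetilde W_x(y).$$

Hence $\Phi(x)\le\max\{\widetilde W_x(y),v\}$. Minimizing over $y$ gives the inequality, and $V\ge2v$ gives $\max\widetilde\Phi=V$.

For (iii), we have $\nabla^2W_x(y)=\sum_ix_iR_i(y)a_ia_i^\top\succeq-M$, and

$$\operatorname{tr}M\le ps^2e^s=2\kappa tv\le8\kappa\lambda.\qquad\square$$

### A.5 Proof of Lemma 3.2

Write $W=W_x$. By (2),

$$(1+2p)s^2e^{2s}/t=(2+1/p)\kappa\le H^2.$$

Since $t\le s$, each of $(1+2p)se^{2s}$, $s$ and $e^s$ is at most $H^2$. Also $te^{-s}/8\le\lambda\le1$. For complex $y$ with $\|y\|\le2$, the $j$-th derivative of $W$ has norm at most $(1+2p)s^je^{2s}$. Therefore

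$$\|\nabla W\|\le H^2,\qquad \|\nabla^2W\|\le8H^4\lambda,\qquad \|\nabla^3W\|\le8H^6\lambda.\tag{12}$$

Let $y^*$ minimize $W$ on the real unit ball. By Lemma 3.1, $W(y^*)=\widetilde\Phi(x)>v$ and $\|\nabla W(y^*)\|\ge2\lambda$. Hence $\|y^*\|=1$ and $\nabla W(y^*)=-\lambda^*y^*$, with $\lambda^*\ge2\lambda$. The point $u^*=By^*$ minimizes $G$.

Consider the holomorphic map

$$\Psi(y,\mu;u)=\Big(\frac{\nabla W(y)+\lambda B^\top(By-u)}{\lambda^*}+\mu y,\ \ \frac{y^\top y-1}2\Big).$$

It vanishes at $(y^*,1;u^*)$. Its Jacobian in $(y,\mu)$ at that point is

$$\mathcal J=\begin{pmatrix}J&y^*\\ y^{*\top}&0\end{pmatrix},\qquad J=I+\frac{\nabla^2W(y^*)+\lambda B^\top B}{\lambda^*}.$$

By (8), (12) and Lemma 3.1(iii), $\frac34I\preceq J\preceq H^{O(1)}I$. Since $y^{*\top}J^{-1}y^*\ge1/\|J\|$, block inversion gives $\|\mathcal J^{-1}\|\le H^{O(1)}$.

By (8) and (12), we can choose $K=H^{O(1)}$, $K\ge2$, that bounds all of the following:

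- the norm of $\mathcal J^{-1}$;
- the Lipschitz constant of $\Psi$ in $u$;
- the Lipschitz constant of the Jacobian in $(y,\mu)$ on the complex unit ball about $(y^*,1)$.

That Jacobian does not depend on $u$. For $\|u-u^*\|\le1/(4K^4)$, consider

$$\zeta\mapsto\zeta-\mathcal J^{-1}\Psi(\zeta;u)$$

on the complex ball of radius $1/(2K^2)$ about $(y^*,1)$. Its derivative has norm at most $1/2$, and it moves the center by at most $1/(4K^2)$. It is therefore a contraction of that ball into itself. Its fixed point $(y(u),\mu(u))$ is a uniform limit of iterates that are holomorphic in $u$. Thus the fixed point is holomorphic in $u$, and it is real for real $u$.

For real $u$, we have $\|y(u)\|=1$ and $\mu(u)\ge1/2$. The gradient of the objective of (9) at $y(u)$ equals $-(\mu(u)\lambda^*-\lambda)\,y(u)$, and $\mu(u)\lambda^*\ge\lambda$. These are sufficient optimality conditions for the convex problem (9). Hence

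$$G(u)=W(y(u))+\frac\lambda2\,(By(u)-u)^\top(By(u)-u).$$

The right side is holomorphic. By (8) and (12), it differs from $G(u^*)$ by at most $H^{O(1)}$. $\square$

### A.6 Proof of Theorem 3.4

The function $m$ is evaluated by convex quadratic programming. It is $2s$-Lipschitz, as one sees by rescaling the two sides of a portfolio, and $t\ge ps^2/\kappa$. Thus $\lambda$, $D$ and an adequate approximation of $H$ can be found within the stated time. Put $\varepsilon=2^{-b}v/8$, so that $\ln(1/\varepsilon)=O(b+H^2)$.

**The scenario.** We claim that Steps 1–3 can produce a point $y$ of the ball with

$$\widetilde W_x(y)\le\max\{\widetilde\Phi(x),5v/4\}+\varepsilon.\tag{13}$$

Suppose first that $\widetilde\Phi(x)>v$, and take the cube containing $u^*$. Apply Cauchy's estimate on complex lines through $u^*$. By Lemma 3.2, the Taylor polynomial of total degree $N$ approximates $G$ on this cube within $H^C2^{-N}$. Tensor interpolation with $N+1$ nodes per axis reproduces that polynomial. By (F2), the interpolation error is at most

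$$\big(1+(N+1)^D\big)H^C2^{-N}.$$

Since $D=O(H)$, this is below $\varepsilon/16$ for some $N=O((b+H)^2)$. We compute the node values and coefficients accurately enough to obtain a rational polynomial within $\varepsilon/8$ of $G$. A number of bits polynomial in $L$, $b$ and $H$ suffices.

Using (F1), bisection on the value and then on the coordinates finds an $\varepsilon/4$-minimizer $\widehat u$ of this polynomial over the cube. Then $G(\widehat u)\le\widetilde\Phi(x)+\varepsilon/2$.

Suppose instead that $\widetilde\Phi(x)\le v$, and let $\widetilde y$ attain it. Every $\widehat u$ in the cube containing $B\widetilde y$ satisfies

$$G(\widehat u)\le v+\lambda H^{-2}/2\le5v/4,$$

because $\lambda\le tv/2$ and $t\le H^2$.

The objective of (9) is at least $\widetilde W_x$. In both cases, solving (9) and comparing the candidates with total error at most $\varepsilon/2$ therefore gives (13). No accuracy of interpolation is needed on the other cubes.

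There are $H^{O(D)}$ cubes and $(N+1)^D$ nodes in each. Together with (F1), this gives a cost of $(b+H)^{O(1+\kappa)}L^{O(1)}$ per scenario.

**The portfolio.** Run the ellipsoid method in the hyperplane $\sum_ix_i=1$, cutting infeasible iterates with the constraint $\|x\|_1\le1+2p$. Round the cuts of Step 4 so that their error on $X_p$ is at most $\varepsilon$.

Let $x^*$ maximize $\widetilde\Phi$, and put $\theta=\varepsilon/(2(1+2p)e^s)$. On the set $x^*+\theta(X_p-x^*)$, we have $\widetilde\Phi\ge V-\varepsilon$. The set $X_p$ contains the unit simplex and lies in the ball of radius $1+2p$. Hence, after polynomially many iterations, the ellipsoid has smaller volume than $x^*+\theta(X_p-x^*)$. Some point $x'$ of that set has then been discarded, necessarily at a feasible iterate $x$. At that iterate,

$$\widetilde W_x(y)\ge\widetilde W_{x'}(y)-\varepsilon\ge V-2\varepsilon.$$

Allowing another $\varepsilon$ for comparing recorded values, the returned iterate has $\widetilde W_x(y)\ge V-3\varepsilon$. Since $V-4\varepsilon>5v/4$, inequality (13) gives

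$$\Phi(x)\ge\widetilde\Phi(x)\ge V-4\varepsilon,\qquad \widetilde W_x(y)\le V+\varepsilon.$$

Both guarantees follow from $V\ge2v$. $\square$

### A.7 Proof of Theorem 3.5

By adding isolated vertices, assume that $N\ge8$ is even and $2\le D\le N$. Identify the vertices with the angles $\Theta=\{2\pi j/N:0\le j<N\}$. We construct a payoff with exactly $N^D$ worst-case scenarios. We then price the stocks so that $V$ tests whether given pairwise marginals come from a distribution on those scenarios. Below, "poly" denotes a polynomial in $N$ of absolute degree.

**Step 1: One block.** Put $\sigma=s_0/2$ and $\omega(\theta)=(\cos\theta,\sin\theta)$. For $z\in\mathbb R^2$, define

$$U(z)=7+\frac1N\sum_{\theta\in\Theta+\pi/N}\Big(e^{\sigma\omega(\theta)\cdot z}-8e^{\sigma\omega(\theta)\cdot z/2}\Big),\qquad \psi(u)=U\big(\sqrt u\,\omega(0)\big).$$

Let $c_j$ be the average of $\cos^{2j}\theta$ over $\Theta+\pi/N$, so that $c_1=1/2$ and $c_2=3/8$. Odd powers cancel, and

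$$\psi(u)=\sum_{j\ge1}(1-8\cdot4^{-j})\,c_j\frac{\sigma^{2j}u^j}{(2j)!}=-\frac{\sigma^2u}4+\frac{\sigma^4u^2}{128}+\cdots.$$

All omitted coefficients are positive. Since $\sigma\le1/2$, on $[0,1]$ we have

$$-\sigma^2/4\le\psi'\le-\sigma^2/5,\qquad \psi''\ge\sigma^4/64.\tag{14}$$

For $0\le r\le1$, we also have

$$U(r\omega(\varphi))\ge\psi(r^2)+\frac{(\sigma r/2)^N}{N!}(1-\cos N\varphi),\tag{15}$$

with equality for $\varphi\in\Theta$. To prove this, note that the numbers $\cos(\varphi-\theta)$, $\theta\in\Theta+\pi/N$, are the roots $\zeta_1,\dots,\zeta_N$ of $T_N(\zeta)=h$. Here $T_N$ is the Chebyshev polynomial and $h=-\cos N\varphi$. Let $F(\zeta)=e^{\sigma r\zeta}-8e^{\sigma r\zeta/2}$. For $|h|<1$, the mean value theorem for divided differences gives

$$\frac d{dh}\sum_jF(\zeta_j)=\sum_j\frac{F'(\zeta_j)}{T_N'(\zeta_j)}=\frac{2^{1-N}F^{(N)}(\zeta)}{(N-1)!}$$

for some $\zeta\in[-1,1]$. On that interval,

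$$F^{(N)}\ge(\sigma r)^N\big(e^{-1/2}-2^{3-N}e^{1/4}\big)\ge(\sigma r)^N/2.$$

Integrating from $h=-1$ proves (15).

**Step 2: The base payoff.** Write $y=(y_0,z)$ and $z=(z_1,\dots,z_D)$, with $z_j\in\mathbb R^2$. Put

$$\nu=\frac p{32D},\qquad u_0=\frac3{4D},\qquad P(z)=1+\nu\sum_jU(z_j),$$

$$P_0=1+\nu D\psi(u_0),\qquad \tau=-\frac{\nu\psi'(u_0)}{P_0},\qquad v_0=P_0e^{-\tau/2}.$$

By (14), $0.9\le P_0\le1$ and $\nu\sigma^2/5\le\tau\le\nu\sigma^2/3$. Let $Z$ consist of the $N^D$ points with $z_j=\sqrt{u_0}\,\omega(\varphi_j)$, $\varphi_j\in\Theta$. On $Z$, we have $P=P_0$ and $\|z\|^2=3/4$.

The function $\Lambda(u)=e^{\tau\sqrt{1-u}}$ is concave on $[0,1]$, because $\tau\le1$. Therefore

$$1+\nu\sum_j\psi(u_j)-v_0\Lambda\Big(\sum_ju_j\Big)$$

is strongly convex with modulus $\nu\sigma^4/64$. By the choice of $\tau$ and $v_0$, its value and gradient vanish at $(u_0,\dots,u_0)$. Write $z_j=\sqrt{u_j}\,\omega(\varphi_j)$ and apply (15). For $\|z\|\le1$,

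$$\begin{aligned}P(z)-v_0\Lambda(\|z\|^2)&\ge\nu\sum_j\Big[\frac{\sigma^4}{128}(u_j-u_0)^2+\frac{(\sigma\sqrt{u_j}/2)^N}{N!}(1-\cos N\varphi_j)\Big]\\&\ge\gamma\,\operatorname{dist}(z,Z)^2,\end{aligned}\tag{16}$$

with $\gamma=2^{-\mathrm{poly}}$. For the last inequality, the first term alone suffices in blocks with $u_j\le u_0/4$. In the other blocks, use $|\sqrt{u_j}-\sqrt{u_0}|\le|u_j-u_0|/\sqrt{u_0}$ and $1-\cos N\varphi\ge(2N^2/\pi^2)\operatorname{dist}(\varphi,\Theta)^2$, where angles are taken modulo $2\pi$.

**Step 3: The stocks.** Each stock has a loading $a_i=(\tau,\ell_i)$, and one share pays $e^{\tau y_0+\ell_i\cdot z}$. The vectors $\ell_i$ are as follows, with zeros in all unspecified blocks:

- the zero vector;
- $\sigma\omega(\theta)$ or $\sigma\omega(\theta)/2$ in one block, for $\theta\in\Theta+\pi/N$;
- $\sigma\omega(\theta)/2$ in block $j$ and $\sigma\omega(\theta')/2$ in block $l$, for $j<l$ and $\theta,\theta'\in\Theta$.

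The first two types replicate $e^{\tau y_0}P(z)$, with $8\nu D$ shares sold short in total.

Put $\beta=\sigma\sqrt{u_0}/2$. The Fourier coefficients of $e^{\beta\cos\varphi}$ are positive, and the coefficient of order $j\ge0$ is at least $(\beta/2)^j/j!$. The eigenvalues of the symmetric circulant matrix $(e^{\beta\cos(\theta-\varphi)})_{\theta,\varphi\in\Theta}$ are $N$ times the sums of these coefficients over residue classes modulo $N$. They are thus at least $(\beta/2)^N/N!$.

Taking tensor products, we see that any function $g_{jl}:\Theta^2\to[-2,2]$ agrees on $Z$ with a combination of the functions $e^{\ell_i\cdot z}$ of the third type. Over all pairs $j<l$ together, the absolute values of the coefficients sum to at most some $K=2^{\mathrm{poly}}$.

**Step 4: A membership test.** Let $\mathcal P$ be the polytope of families of pairwise marginals of distributions on $\Theta^D$. Let $\mathcal A$ be the affine space of families $\pi=(\pi_{jl})_{j<l}$ of real tables that sum to 1 and have consistent one-variable marginals. A point of $\mathcal A$ with a negative entry lies outside $\mathcal P$.

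For a nonnegative $\pi\in\mathcal A$, give stock $i$ the share price

$$1/k_i=\mathbb E_\pi[e^{\ell_i\cdot z}]/P_0.$$

The expectation is over the block values occurring in $Z$. It is well defined because $\ell_i$ involves at most two blocks. All prices lie in $[1/2,2]$. The base payoff costs 1, and its short positions are worth at most $16\nu D=p/2$.

If $\pi\in\mathcal P$, draw $z\in Z$ with these marginals and take $y_0=-1/2$. Every stock then has expected gross return $v_0$. Hence

$$V\le v_0.\tag{17}$$

Suppose instead that $\operatorname{dist}(\pi,\mathcal P)\ge\delta$, where $0<\delta\le1$. Take a unit separating vector and subtract from each of its tables the mean under $\pi_{jl}$. This gives functions $g_{jl}$ with

$$|g_{jl}|\le2,\qquad \mathbb E_\pi g_{jl}=0,\qquad \sum_{j<l}g_{jl}(\varphi_j,\varphi_l)\ge\delta\quad\text{on }\Theta^D.$$

By Step 3, there is a zero-cost position with payoff $e^{\tau y_0}g(z)$, where $g\ge\delta$ on $Z$ and $g$ is $K$-Lipschitz on the unit ball. Add

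$$\eta=\min\{2\gamma\delta/K^2,\ p/(4K)\}$$

units of this position to the base portfolio. The result lies in $X_p$. With $r=\operatorname{dist}(z,Z)$, inequality (16) gives

$$P(z)+\eta g(z)-v_0\Lambda(\|z\|^2)\ge\gamma r^2+\eta(\delta-Kr)\ge\eta\delta/2.$$

On the unit ball, $e^{\tau y_0}\ge1/\Lambda(\|z\|^2)\ge e^{-1}$. Hence

$$V\ge v_0+\eta\delta/(2e)\ge v_0+\delta^22^{-\mathrm{poly}}.\tag{18}$$

The value $V$ is Lipschitz in these bounded data. We may therefore round the data to $\mathrm{poly}+O(\log(1/\delta))$ bits and still distinguish (17) from (18). We use the same rounded $\tau$ for every stock. We also give each stock a private driver with a negligible loading, which makes the covariance positive definite. Every portfolio has first exposure equal to the rounded $\tau$, so $t\ge\nu\sigma^2/6$. As $s\le s_0=2\sigma\le1$, we obtain $\kappa\le24e^2p/\nu=O(D)$.

Computing $V$ thus provides a weak membership oracle for $\mathcal P$ within $\mathcal A$.

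**Step 5: Cliques.** To apply (F3), we need an inner ball. Let $\xi$ be a direction in $\mathcal A$, with one-variable marginals $\xi_j$. Relative to the uniform distribution on $\Theta^D$, the density

$$1+N\sum_j\xi_j(\varphi_j)+\sum_{j<l}\big[N^2\xi_{jl}(\varphi_j,\varphi_l)-N\xi_j(\varphi_j)-N\xi_l(\varphi_l)\big]$$

has pairwise marginals $N^{-2}+\xi_{jl}$. It is nonnegative if $\|\xi\|_\infty\le1/(2D^2N^2)$. So $\mathcal P$ contains a known relative ball of inverse-polynomial radius. It also lies in the unit cube.

Apply (F3), in rational coordinates on $\mathcal A$, to the linear function

$$\sum_{j<l}\pi_{jl}\big(\{(\theta,\theta'):\theta\theta'\text{ is an edge}\}\big).$$

Its maximum is $\binom D2$ if the graph has a $D$-clique, and at most $\binom D2-1$ otherwise. The number of queries, their lengths and their precisions are all $N^{O(1)}$. This proves the reduction, and (i) and (ii) follow. $\square$

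### A.8 Proof of Theorem 3.6

Let $\mathcal P$ now be the polytope of pairwise marginals on $\{-1,1\}^D$, with $D\ge2$. The inner ball of Step 5 above is valid with $N=2$, and Max-Cut is linear optimization over $\mathcal P$. By (F3), it suffices to construct a weak membership oracle.

Take two groups of $n/2=1+D+\binom D2\ge2D$ stocks. Index the second group by the sets $I\subseteq\{1,\dots,D\}$ with $|I|\le2$. Let $Y$ be the symmetric 0–1 matrix that joins each such $I$ to the first-group indices $j\in I$. For a fixed rational $s_0\in(0,1]$, set

$$c\sqrt T\,Q^{1/2}=\frac{s_0}n\begin{pmatrix}\mathbf 1\mathbf 1^\top&0\\0&\mathbf 1\mathbf 1^\top\end{pmatrix}+\varepsilon(n\,\mathrm{Id}+Y),\qquad \varepsilon=\frac{s_0}{1000n^2},\qquad \Gamma=n.$$

This matrix is positive definite because $\|Y\|<n$.

For the enclosing ellipsoid, $A$ is $\sqrt n$ times this matrix. Each row of $A$ is within $s_0/500$ of one of two orthogonal vectors of length $s_0/\sqrt2$. Thus $s\le s_0$. Portfolios in $X_{2pe^{2s}}$ have $\ell_1$-norm at most 31, so

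$$t\ge s_0/2-31s_0/500\ge s_0/3.$$

Hence $\kappa\le3e^2s_0$, which is at most $\kappa_0$ for small $s_0$.

Let one share of stock $i$ pay $\exp(c\sqrt T(Q^{1/2}y)_i)$. To each $\varphi\in\{-1,1\}^D$ associate the following scenario. In the first group, $y_j=\varphi_j$ and $y_{D+j}=-\varphi_j$ for $j\le D$, and the other drivers are zero. In the second group, all drivers equal $-1$. On these scenarios, every payoff depends on at most two coordinates of $\varphi$. Whenever the second-group drivers equal $-1$, stock $I$ pays

$$v_0\prod_{j\in I}e^{\varepsilon y_j},\qquad v_0=e^{-s_0/2-\varepsilon n}.$$

Given nonnegative consistent marginals $\pi$, price each share at its $\pi$-expected payoff divided by $v_0$. If $\pi\in\mathcal P$, averaging over scenarios shows, as in (17), that the optimal value is at most $v_0$.

If $\operatorname{dist}(\pi,\mathcal P)\ge\delta$, take the functions $g_{jl}$ of Step 4 above. Each is a combination of $1$, $e^{\varepsilon\varphi_j}$, $e^{\varepsilon\varphi_l}$ and $e^{\varepsilon(\varphi_j+\varphi_l)}$, with coefficients $O(\varepsilon^{-2})$. This gives a zero-cost position in second-group stocks that pays at least $\delta$ in each associated scenario. With the second-group drivers at $-1$, its payoff is multi-affine in $e^{\varepsilon y_1},\dots,e^{\varepsilon y_D}$. It is therefore at least $\delta$ for all values of the first-group drivers in $[-1,1]$.

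Add $\eta$ units of this position to one share of stock $\emptyset$, whose price is 1. On the box, the derivative of that share's payoff in each second-group driver is at least $s_0v_0/n$. For a sufficiently small inverse-polynomial $\eta$, the combined portfolio is feasible, and its wealth increases in each of those drivers. Its worst case therefore sets them all to $-1$, and its worst-case wealth is at least $v_0+\eta\delta$.

Rounding the prices to polynomially many bits preserves the gap. This gives the required oracle. $\square$
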